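# A Short Proof that Regular Pattern Languages Are Learnable from One Positive Example and a Linear Number of Membership Queries

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A regular pattern is a string of constants and variables in which no variable is repeated, and its language is obtained by substituting non-empty constant strings for the variables. Matsumoto, Uchida, Shoudai, Suzuki and Miyahara proved that such a language can be identified from one positive example of length $n$ with $O(n)$ membership queries. We give a short, self-contained proof of their theorem. Our learner is a single loop, each round of which either shortens the example by one symbol or finds the next symbol of the pattern. It stops after exactly $n$ rounds and at most $3n$ queries. Its correctness rests on one elementary lemma.

***key words:*** *regular pattern, exact learning, membership query, positive example*

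## 1. Introduction

A *pattern* (Angluin [1]) is a string of constant symbols and variable symbols. Its *language* consists of the strings that result when non-empty constant strings are substituted for the variables. A pattern is *regular* if no variable is repeated. For example, $axabacy$ is a regular pattern with variables $x$ and $y$, and its language contains the string $ababacbacb$.

We work in Angluin's query learning model [2], in the setting of Marron [3]. The learner receives one string of an unknown target language, called a positive example. It may then ask membership queries, that is, ask whether strings of its choice belong to the language. Let $n$ be the length of the given example.

For regular patterns, Matsumoto and Shinohara [4] gave a learner that asks $O(n^2)$ queries. It deletes symbols until the example is as short as possible, and then locates the variables by changing one symbol at a time. They obtained a linear bound for the patterns that are not *critical* in their sense. Matsumoto, Uchida, Shoudai, Suzuki and Miyahara [5], [6] proved a linear bound, namely $5n$, for all regular patterns. Their proof, the only one known to us, shows that a shrinking procedure maintains a "left non-redundant" example, and that on such an example a second procedure always tells variables from constants. The corresponding problem for unordered tree patterns is studied in [7].

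In this paper we prove the theorem of [5] by means of a simpler learner. We take from [5] the left-to-right scan and the test that changes the current symbol and deletes at the last known variable. The new point is that this test need not be conclusive. Whenever it fails to determine the next symbol of the pattern, it has found a shorter positive example, and we simply continue with that example. This makes the separate shrinking procedure and its analysis unnecessary.

Section 2 fixes the notation. Section 3 contains the learner and the whole proof. Section 4 compares the proof with that of [5], and shows as a supplement that our lemma also verifies the original algorithm. Section 5 concludes.

## 2. Preliminaries

### 2.1 Regular Patterns and Their Languages

Let $\Sigma$ be a finite alphabet of constants, and let $X=\{x_1,x_2,\dots\}$ be a set of variables disjoint from $\Sigma$. A *regular pattern* is a string over $\Sigma\cup X$ in which each variable occurs at most once. Its language $L(\pi)$ is the set of strings obtained from $\pi$ by replacing each variable with a string in $\Sigma^+$. We admit the empty string $\varepsilon$ as a part of a pattern, with $L(\varepsilon)=\{\varepsilon\}$. Every string in $L(\pi)$ has length at least $|\pi|$. Since no variable is repeated,

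$$L(\sigma\tau)=L(\sigma)L(\tau)\quad\text{for every regular pattern }\sigma\tau. \tag{1}$$

For a string $v$, we write $v[i]$ for its $i$-th symbol and $v[i:j]$ for $v[i]\cdots v[j]$, which is $\varepsilon$ if $j<i$. We also use the following notation.

- $\mathit{del}(v,i)$ is $v$ with its $i$-th symbol deleted.
- $\mathit{flip}(v,i)$ is $v$ with its $i$-th symbol replaced by a different constant, chosen arbitrarily.
- $\mathit{rmvs}(\sigma)$ is, as in [5], the position of the rightmost variable of $\sigma$, or $0$ if $\sigma$ has no variable.

### 2.2 Learning Model

The target is $L_*=L(\pi_*)$ for an unknown non-empty regular pattern $\pi_*$. The names of the variables do not affect $L_*$, so we assume that a variable at position $i$ of $\pi_*$ is named $x_i$. The strings in $L_*$ are the *positive examples*. A *membership query* $\mathbf{MQ}(v)$ returns "yes" if $v\in L_*$ and "no" otherwise. The learner is given one positive example and must output a regular pattern whose language is $L_*$.

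Throughout, $n$ is the length of the given example, and $m=|\pi_*|\le n$. The learner does not know $m$.

## 3. A Simple Query Learning Algorithm for Regular Pattern Languages

If $\Sigma=\{a\}$, then $L_*$ is $L(a^m)$ or $L(x_1a^{m-1})$. Shortening the example until the answer is "no" finds $m$, and the query $a^{m+1}$ then decides between the two languages. This takes at most $n+1$ queries. From now on we assume $|\Sigma|\ge2$ and use Algorithm 1.

---

**Algorithm 1** *ShrinkOrExtend*

**Input:** a positive example $w$. **Output:** the pattern $\pi_*$.

1. $\sigma:=\varepsilon$;
2. **while** $|\sigma|<|w|$ **do**
3. &emsp; $i:=|\sigma|+1$; $\ k:=\mathit{rmvs}(\sigma)$; $\ w':=\mathit{flip}(w,i)$;
4. &emsp; **if** $k>0$ and $\mathbf{MQ}(\mathit{del}(v,k))=$ "yes" for some $v\in\{w,w'\}$ **then** $w:=\mathit{del}(v,k)$;
5. &emsp; **else if** $\mathbf{MQ}(w')=$ "yes" **then** $\sigma:=\sigma\,x_i$;
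6. &emsp; **else** $\sigma:=\sigma\,w[i]$;
7. **end while**
8. **output** $\sigma$;

---

**Theorem 1:** *Let $|\Sigma|\ge2$. For every regular pattern $\pi_*$ of length $m$ and every positive example of length $n$, Algorithm ShrinkOrExtend outputs $\pi_*$ using at most $2n+m\le 3n$ membership queries.*

The proof is given at the end of this section.

### 3.1 Outline of Algorithm ShrinkOrExtend

The string $\sigma$ is the prefix of $\pi_*$ learned so far. We would like to decide whether $\pi_*[i]$ is a variable by flipping $w[i]$. This can mislead us, because a variable of $\sigma$ may absorb several symbols, so that position $i$ of the string is not matched with position $i$ of the pattern. Lemma 1 below shows that in this event the $k$-th symbol can be deleted. Thus either line 4 shortens the example, or the flip gives the right answer.

**Example 1:** Table 1 shows a run with $\pi_*=ax_2abacx_7$. Here *flip* turns $a$ into $b$ and the other constants into $a$, and line 4 tries $w$ before $w'$. In round 7 the flipped string $w'=ababaabacb$ is positive although $\pi_*[6]$ is a constant. Line 4 turns this misleading string into a shorter example.

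**Table 1** A run of Algorithm *ShrinkOrExtend* on the example $abbabacbacb$.

| Round | $\sigma$ | $w$ | Action | Queries |
|---|---|---|---|---|
| 1 | $\varepsilon$ | $abbabacbacb$ | append $a$ | 1 |
| 2 | $a$ | $abbabacbacb$ | append $x_2$ | 1 |
| 3 | $ax_2$ | $abbabacbacb$ | $w:=\mathit{del}(w,2)$ | 1 |
| 4–6 | $ax_2$ | $ababacbacb$ | append $a$, $b$, $a$ | 3 each |
| 7 | $ax_2aba$ | $ababacbacb$ | $w:=\mathit{del}(w',2)$ | 2 |
| 8 | $ax_2aba$ | $aabaabacb$ | $w:=\mathit{del}(w,2)$ | 1 |
| 9 | $ax_2aba$ | $abaabacb$ | $w:=\mathit{del}(w,2)$ | 1 |
| 10 | $ax_2aba$ | $aaabacb$ | append $c$ | 3 |
| 11 | $ax_2abac$ | $aaabacb$ | append $x_7$ | 3 |

### 3.2 Correctness of Algorithm ShrinkOrExtend

Let $\sigma$ be a prefix of $\pi_*$ and let $k=\mathit{rmvs}(\sigma)$. We call a positive example $v$ *tight for $\sigma$* if $k=0$, or if both of the following hold:

- **(T1)** $v[1:k-1]\in L(\sigma[1:k-1])$;
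- **(T2)** $\mathit{del}(v,k)\notin L_*$.

**Lemma 1:** *Let $\pi_*=\sigma\tau$, and let $v$ be tight for $\sigma$. Then the first $|\sigma|$ symbols of $v$ form a string in $L(\sigma)$, and the remaining symbols form a string in $L(\tau)$.*

**Proof.** By (1), $v=pq$ with $p\in L(\sigma)$ and $q\in L(\tau)$. It suffices to show $|p|=|\sigma|$, which is clear if $k=0$. Otherwise write $\sigma=\alpha x_k s$ with $s\in\Sigma^*$. Since $p$ ends with $s$ and $|p|\ge|\sigma|$, we can write $p=uys$ with $|u|=k-1$ and $y\in\Sigma^+$. By (T1), $u\in L(\alpha)$. If $|y|\ge2$, then $\mathit{del}(v,k)\in u\,\Sigma^+s\,q\subseteq L_*$, contrary to (T2). Hence $|y|=1$ and $|p|=|\sigma|$. ∎

**Proof of Theorem 1.** We show that the loop preserves the following invariant, which holds initially:

> $\sigma$ is a prefix of $\pi_*$, the string $w$ is positive, and $w$ satisfies (T1) if $\sigma$ contains a variable.

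Consider one round. If $k>0$, then $w$, $w'$, $\mathit{del}(w,k)$ and $\mathit{del}(w',k)$ share their first $k-1$ symbols, so they all satisfy (T1). In particular, the assignment in line 4 preserves the invariant.

Suppose that the test in line 4 fails. Then $w$ is tight for $\sigma$, and so is $w'$ if it is positive. Write $\pi_*=\sigma\tau$, $w=par$ and $w'=pbr$, where $|p|=|\sigma|$ and $a\ne b$ are constants. Lemma 1 gives $p\in L(\sigma)$ and $ar\in L(\tau)$, so $\tau\neq\varepsilon$.

1. If $\tau$ begins with the variable $x_i$, then $br\in L(\tau)$ as well. So $w'$ is positive and line 5 appends $x_i$. Condition (T1) for $\sigma x_i$ is $p\in L(\sigma)$, which holds.
2. If $\tau$ begins with a constant, that constant is $a$. Then $br\notin L(\tau)$, so $w'$ is not positive by Lemma 1. Line 6 appends $a$, and (T1) is unaffected.

Thus the invariant is preserved. Every round lowers $|w|-|\sigma|$ by one, so the loop ends after exactly $n$ rounds. At that point $|\sigma|\le|\pi_*|\le|w|=|\sigma|$, and hence $\sigma=\pi_*$. The $m$ rounds that extend $\sigma$ ask at most three queries each, and the other $n-m$ rounds ask at most two each. The total is at most $2n+m$. ∎

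## 4. Discussion

### 4.1 Comparison with the Previous Proof

The algorithm of [5] must decide the $i$-th symbol of $\pi_*$ in its $i$-th round. It therefore prepares the example with two deletion loops, one at position $i$ and one at position $k$. One must then prove that the preparation succeeds, and that the test is always conclusive afterwards. This is done in Lemmas 1–3 of [5], by case distinctions in which five substitutions are spliced together from others.

That algorithm also queries $\mathit{del}(w',k)$, but it discards the string when the answer is "yes". Algorithm 1 keeps it. As a result, Algorithm 1 never deletes at position $i$ and has no inner loop, and its proof never has to explain why a deletion succeeded. The only combinatorial fact left is that surplus symbols can be absorbed by the last known variable. This idea is already present in Proposition 1 and Lemma 1 of [5], and our Lemma 1 isolates the one form of it that is needed.

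Our bound $3n$ is below the bound $5n$ stated in [5]. The count made there actually yields $n+3m$, which is smaller than our $2n+m$ when $n>2m$ and larger when $n<2m$.

### 4.2 Correctness of Algorithm LearningStringPattern

The theorem of [5] is phrased in terms of its particular algorithm, *LearningStringPattern*. Theorem 1 does not depend on this subsection, but for completeness we derive that form of the statement from Lemma 1 as well.

The algorithm starts with $k=0$ and with no position marked. For $i=1,2,\dots$, as long as $i\le|w|$, it performs two steps.

- **(S)** If $\mathit{del}(w,i)$ is positive, delete the $i$-th symbol of $w$ for as long as the result is positive, and then, if $k>0$, do the same with the $k$-th symbol.
- **(V)** Let $w'=\mathit{flip}(w,i)$. If $w'$ is positive, and either $k=0$ or $\mathit{del}(w',k)$ is not positive, then mark $i$ and set $k:=i$.

It outputs $w$ with distinct variables placed at the marked positions.

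**Proposition 1** ([5])**:** *Let $|\Sigma|\ge2$. Algorithm LearningStringPattern outputs $\pi_*$, up to the names of the variables, using at most $n+3m$ membership queries.*

**Proof.** The invariant before round $i$ is as follows: $\pi_*=\sigma\tau$ with $|\sigma|=i-1$, the marks are the variable positions of $\sigma$, $k=\mathit{rmvs}(\sigma)$, and $w$ is tight for $\sigma$. It holds for $i=1$.

Let $i\le|w|$. By Lemma 1, $p=w[1:i-1]$ lies in $L(\sigma)$ and $\tau\ne\varepsilon$. Step (S) keeps $w$ tight for $\sigma$: for $k>0$, it leaves the first $k-1$ symbols alone, and it either changes nothing or ends with a failed deletion at $k$. So (V) marks $i$ exactly when $w'$ is also tight for $\sigma$.

1. Suppose that $\tau$ begins with a constant. By Lemma 1, every tight example has this constant at position $i$. So $w'$ is not tight, $i$ is not marked, and the invariant persists.
2. Suppose that $\tau$ begins with a variable. Let $w=par$, with $a\in\Sigma$, be the string after the deletions at position $i$, if there are any. Then $pr\notin L_*$, so $r\notin L(\tau)$. Since $\Sigma^*L(\tau)=L(\tau)$, no suffix of $r$ lies in $L(\tau)$. By (1), no string in $\Sigma^{i-1}r$ is positive. For $k>0$ this set contains $\mathit{del}(w,k)$ and $\mathit{del}(\mathit{flip}(w,i),k)$, so (S) deletes nothing at $k$ and $w'$ satisfies (T2). For every $k$, Lemma 1 gives $ar\in L(\tau)$, so $w'$ is positive and (V) marks $i$. Finally, $p\in L(\sigma)$ and $pr\notin L_*$ say that $w$ is tight for $\sigma x_i$.

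Since $i-1\le m$ throughout, the loop ends, and then $|w|\le i-1\le m\le|w|$. So there were $m$ rounds, and $w$ is a positive example of length $m$. Such an example agrees with $\pi_*$ at all constant positions, so the output is correct. Exactly $n-m$ queries lead to a deletion from $w$, and each round asks at most four others. ∎

## 5. Conclusion

We have given a short proof that regular pattern languages are exactly learnable from one positive example with a linear number of membership queries. Three queries always suffice either to shorten the example or to extend the known prefix of the pattern. The learner has finished when the two have the same length.
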